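# Linearized generalized ADMM: the sharp nonergodic constant and rates uniform in the relaxation factor

Claude

*Autonomous unpublished manuscript*

**Abstract** Fang, He, Liu and Yuan bounded the squared residual of the linearized generalized ADMM after $k$ iterations by $\max\{1,\alpha/(2-\alpha)\}/(k+1)$ times the squared initial distance to a solution. Here $\alpha\in(0,2)$ is the relaxation factor and the proximal matrix $G$ is positive definite. The exact theory of averaged iterations lowers this bound asymptotically by the factor $e$. We determine the true leading constant. Let $G\succeq\sigma\rho A^TA$, where $\rho$ is the penalty parameter and $A$ is the constraint matrix of the linearized block. For fixed $\alpha\in(0,2)$ and $\sigma\ge0$, the worst case over convex problems with a saddle point is
$$\frac{1+o(1)}{ek}\;\alpha\max\Big\{1,\frac{1+\alpha\sigma}{2-\alpha+\alpha\sigma}\Big\}.$$
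For $\sigma>0$, the leading constant is strictly smaller than the earlier ones whenever $\alpha\neq1$, and it stays bounded as $\alpha\to2$. We also prove two bounds for every $k\ge1$: the bound $2\alpha/k+4/k^2$ for $\alpha\le1$, and the bound $4(\alpha-1)^{k-1}+(18+8/(\alpha\sigma))/k$ for $1\le\alpha\le2$ and $\sigma>0$.

**Keywords** Convex optimization · Alternating direction method of multipliers · Relaxation · Nonergodic convergence rate · Worst-case analysis

**Mathematics Subject Classification** 90C25 · 90C60 · 65K05

## 1 Introduction

We consider the separable convex model
$$\min\{f_1(x)+f_2(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\},\tag{1}$$
where $f_1,f_2$ are real-valued convex functions on Euclidean spaces and $\mathcal X,\mathcal Y$ are nonempty closed convex sets. Throughout, $B$ has full column rank, and the set $\Omega^*$ of saddle points $w^*=(x^*,y^*,\gamma^*)$ of the Lagrangian $f_1(x)+f_2(y)-\gamma^T(Ax+By-b)$ is nonempty.

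The alternating direction method of multipliers (ADMM) [9,10] solves (1) by treating $f_1$ and $f_2$ in turn. Eckstein and Bertsekas [7] added a relaxation factor $\alpha$ to it. Fang, He, Liu and Yuan [8] analyzed the linearized form of this generalized ADMM (L-GADMM):
$$\begin{aligned}
x^{t+1}&=\operatorname*{argmin}_{x\in\mathcal X}\Big\{f_1(x)-x^TA^T\gamma^t+\tfrac\rho2\|Ax+By^t-b\|^2+\tfrac12\|x-x^t\|_G^2\Big\},\\
y^{t+1}&=\operatorname*{argmin}_{y\in\mathcal Y}\Big\{f_2(y)-y^TB^T\gamma^t+\tfrac\rho2\|\alpha Ax^{t+1}+(1-\alpha)(b-By^t)+By-b\|^2\Big\},\\
\gamma^{t+1}&=\gamma^t-\rho\big(\alpha Ax^{t+1}+(1-\alpha)(b-By^t)+By^{t+1}-b\big),
\end{aligned}\tag{2}$$
with $\rho>0$ and $G\succ0$. Write $w^t=(x^t,y^t,\gamma^t)$ and
$$H=\begin{pmatrix}G&0&0\\0&\frac\rho\alpha B^TB&\frac{1-\alpha}\alpha B^T\\0&\frac{1-\alpha}\alpha B&\frac1{\alpha\rho}I\end{pmatrix}.$$
Their nonergodic theorem [8, Theorem 6] states that, for $\alpha\in(0,2)$,
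$$\|w^k-w^{k+1}\|_H^2\le\frac{\|w^0-w^*\|_H^2}{c_\alpha(k+1)},\qquad c_\alpha=\min\Big\{1,\frac{2-\alpha}\alpha\Big\}.\tag{3}$$
This bound blows up as $\alpha\to2$, although the experiments in [8] favor values of $\alpha$ close to $2$.

The bound (3) extends work of He and Yuan [12] on the case $\alpha=1$. Davis and Yin [5] obtained little-$o$ rates on each fixed problem for the underlying splitting methods. The order $1/k$ of the squared residual cannot be improved uniformly over problems [4,11], although modified schemes such as Halpern acceleration are faster [15]. Adona, Gonçalves and Melo [2] proved pointwise bounds for (2) with $\alpha<2$ and ergodic bounds with $\alpha\le2$. See also [3] for ergodic convergence of the Peaceman–Rachford method.

The sharpest general constants come from fixed-point theory. For a $(\lambda/2)$-averaged map with $1\le\lambda<1+\sqrt{k/(k+1)}$, Lieder [13, Theorem 4.9] proved the exact bound $\frac{\lambda}{2-\lambda}\frac{k^k}{(k+1)^{k+1}}$ on the relative squared residual. See [1] for this statement, and [1,11] for $\lambda=1$. The scheme (2) is averaged with $\lambda=\max\{1,\alpha\}$ (Remark 1). These results therefore replace the factor in (3) by $(1+o(1))/(e\,c_\alpha k)$, which is the best previous bound known to us.

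This paper shows that $1/c_\alpha$ is not the correct dependence on $\alpha$, and finds the correct one. Let $\sigma\ge0$ satisfy
$$G\succeq\sigma\rho A^TA.\tag{4}$$
Every $G\succ0$ satisfies (4) with some $\sigma>0$. For the usual choice $G=\tau I-\rho A^TA$ one can take $\sigma=\tau/(\rho\|A\|^2)-1$. Let $W_k(\alpha,\sigma)$ be the least constant such that
$$\|w^k-w^{k+1}\|_H^2\le W_k(\alpha,\sigma)\,\|w^0-w^*\|_H^2$$
for all problems (1) in all dimensions, all $\rho>0$, all $G\succ0$ satisfying (4), all $w^0$, and all $w^*\in\Omega^*$. Our main result (Theorems 1 and 4) is that, for fixed $\alpha\in(0,2)$ and $\sigma\ge0$,
$$\lim_{k\to\infty}k\,W_k(\alpha,\sigma)=\frac\kappa e,\qquad \kappa=\kappa(\alpha,\sigma):=\alpha\max\Big\{1,\frac{1+\alpha\sigma}{2-\alpha+\alpha\sigma}\Big\}.\tag{5}$$

We have $\kappa=1/c_\alpha$ when $\alpha=1$, and when $\alpha>1$ and $\sigma=0$. In these two cases (5) recovers the known constant, and in every other case $\kappa<1/c_\alpha$. The gain is unbounded at both ends of the interval: $\kappa=\alpha$ for $\alpha\le1$, and $\kappa\le2+1/\sigma$ for all $\alpha$ if $\sigma>0$. We also give explicit bounds for every $k$. For $\sigma>0$ and $\alpha\in[1,2)$, they reduce the number of iterations needed for relative accuracy $\varepsilon$ from $\mathcal O\big(\frac1{(2-\alpha)\varepsilon}\big)$ to $\mathcal O\big(\frac{1+1/\sigma}\varepsilon+\frac{\log(8/\varepsilon)}{2-\alpha}\big)$.

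Averagedness uses only the monotonicity of the subdifferentials. We also use their cyclic monotonicity [14], through Bregman distances. It forces the primal variables and the multiplier to share the motion of slowly varying iterates equally, in analogy with the virial theorem of mechanics.

Sect. 2 collects the basic identities. Sect. 3 proves the upper bound in (5), and Sect. 4 proves the explicit bounds. Sect. 5 gives the worst-case examples, and Sect. 6 concludes.

## 2 Preliminaries

In this section $\alpha\in(0,2]$. Fix $w^*\in\Omega^*$, and let $D=\|w^0-w^*\|_H^2$. For a sequence $v$, write $\Delta v^t=v^{t+1}-v^t$. Define
$$\xi^t=G^{1/2}(x^t-x^*),\quad a^t=\sqrt\rho\,A(x^t-x^*),\quad p^t=\sqrt\rho\,B(y^t-y^*),\quad g^t=\frac{\gamma^t-\gamma^*}{\sqrt\rho},$$
$$z^t=p^t+g^t,\qquad u^t=(\xi^t,\ z^t/\sqrt\alpha),\qquad r^t=\sqrt\rho\,(Ax^{t+1}+By^t-b).$$
The multiplier update in (2) gives
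$$r^t=a^{t+1}+p^t,\qquad\Delta z^t=-\alpha r^t,\qquad\Delta u^t=(\Delta\xi^t,-\sqrt\alpha\,r^t).\tag{6}$$
By (4), $\sigma\|a^t\|^2\le\|\xi^t\|^2$, and the same holds for corresponding linear combinations of the $a^t$ and the $\xi^t$. Expanding $H$ gives
$$\|w^t-w^*\|_H^2=\|u^t\|^2-2\langle g^t,p^t\rangle,\tag{7}$$
and likewise for the difference of two iterates. We put
$$E_t=\|u^t\|^2,\qquad R_t=\|\Delta u^t\|^2,\qquad Q(v_1,v_2)=\|v_1\|^2+\tfrac{2-\alpha}\alpha\|v_2\|^2 .$$
Thus $Q(v)\ge c_\alpha\|v\|^2$ and $Q(\Delta u^t)=\|\Delta\xi^t\|^2+(2-\alpha)\|r^t\|^2$.

Next we record the optimality conditions. Let
$$\begin{aligned}
U^t&=(U^t_1,U^t_2)=(x^{t+1}-x^*,\ y^t-y^*),\\
V^t&=(V_1^t,V_2^t)=\big(\sqrt\rho\,A^T(g^t-r^t)-G^{1/2}\Delta\xi^t,\ \sqrt\rho\,B^Tg^t\big),\\
\phi_1^t&=f_1(x^{t+1})-f_1(x^*)-\langle A^T\gamma^*,U_1^t\rangle,\\
\phi_2^t&=f_2(y^t)-f_2(y^*)-\langle B^T\gamma^*,U_2^t\rangle,
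\end{aligned}$$
and $\phi^t=\phi_1^t+\phi_2^t$. We add an index $*$, at which $U,V,\phi_1,\phi_2$ are all zero. The optimality conditions of the subproblems and of $w^*$ give
$$\beta_j(s,t):=\phi_j^t-\phi_j^s-\langle V_j^s,U_j^t-U_j^s\rangle\ge0,\qquad j=1,2,\quad s,t\in\{*,1,2,\dots\}.\tag{8}$$
For $j=1$ the index $0$ is also allowed. Since $\beta_j(s,t)+\beta_j(t,s)=\langle V_j^s-V_j^t,U_j^s-U_j^t\rangle$, we have
$$0\le\beta_1(s,t)+\beta_2(s,t)\le S(s,t):=\langle V^s-V^t,U^s-U^t\rangle.\tag{9}$$
In particular, $0\le\phi^t\le S(t,*)$ for $t\ge1$. Direct substitution gives
$$\langle V_2^s,U_2^t\rangle=\langle g^s,p^t\rangle,\qquad\langle V^s,U^t\rangle=\langle g^s,r^t\rangle-\langle r^s,a^{t+1}\rangle-\langle\Delta\xi^s,\xi^{t+1}\rangle.\tag{10}$$

A *filter* of degree at most $d$ is a real vector $h=(h_0,\dots,h_d)$ acting on sequences by $(hv)^t=\sum_jh_jv^{t+j}$. We write $|h|=\sum_j|h_j|$. Filters are polynomials in the forward shift, so they commute, and $\Delta$ is one of them. On sequences indexed by $t\ge i$, the filter $h$ has norm at most $|h|$ in both $\ell^2$ and $\ell^\infty$.

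**Lemma 1** *For $t\ge0$,*
$$\|u^t\|^2-\|u^{t+1}\|^2=Q(\Delta u^t)+2\langle V^t,U^t\rangle,\tag{11}$$
$$\begin{aligned}\langle V^t,\Delta U^t\rangle={}&\Delta\langle g,r\rangle^t+\alpha\|r^t\|^2+2\langle\Delta p^t,r^t\rangle\\&+\langle(\alpha-1)r^t+\Delta p^t,\Delta r^t\rangle-\langle\Delta\xi^t,\Delta\xi^{t+1}\rangle.\end{aligned}\tag{12}$$
*Both identities remain true when the same filter is applied to all the vector sequences.*

*Proof* By (6) and (10),
$$\langle V^t,U^t\rangle=\langle z^t,r^t\rangle-\|r^t\|^2-\langle\Delta\xi^t,\xi^{t+1}\rangle.\tag{13}$$
The left side of (11) equals $2\langle z^t,r^t\rangle-\alpha\|r^t\|^2+\|\Delta\xi^t\|^2-2\langle\Delta\xi^t,\xi^{t+1}\rangle$, which proves (11). Also by (10),
$$\langle V^t,\Delta U^t\rangle=\langle g^t,\Delta r^t\rangle-\langle r^t,\Delta a^{t+1}\rangle-\langle\Delta\xi^t,\Delta\xi^{t+1}\rangle.$$
Substituting $\Delta a^{t+1}=\Delta r^t-\Delta p^t$ and
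$$\langle g^t,\Delta r^t\rangle=\Delta\langle g,r\rangle^t-\langle\Delta g^t,r^{t+1}\rangle=\Delta\langle g,r\rangle^t+\langle\alpha r^t+\Delta p^t,r^t+\Delta r^t\rangle$$
gives (12). Only shift-invariant linear and bilinear relations were used, so the identities survive filtering. □

The next lemma is the standard contraction analysis [8,12] in these variables.

**Lemma 2** *Let $t,i,d\ge1$.*

*(a) $E_1\le D$ and $E_t-E_{t+1}=Q(\Delta u^t)+2S(t,*)$.*

*(b) $\|u^{t+d}-u^t\|^2$ is nonincreasing in $t$, and $R_t-R_{t+1}\ge Q(\Delta^2u^t)$. Moreover,*
$$\sum_{t\ge i}S(t,t+d)\le\min\{2E_i,\ d^2R_i/2\}.$$

*(c) $\|g^t\|,\|p^t\|\le\|z^t\|$, $\ \|\Delta g^t\|\le\|\Delta z^t\|$, and $\|w^t-w^{t+d}\|_H^2\le\|u^t-u^{t+d}\|^2$.*

*(d) If $\alpha<2$, then $\sum_{t\ge i}R_t\le E_i/c_\alpha$, $\ \sum_{t\ge i}\|\Delta^2u^t\|^2\le R_i/c_\alpha$, and $R_i\le D/(c_\alpha i)$.*

*Proof* By (7), (10) and (11), $D-E_1=Q(\Delta u^0)+2\langle V_1^0,U_1^0\rangle\ge0$. The rest of (a) is (11).

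For (b), apply (11) to the filtered sequence $u^{t+d}-u^t$. Its squared norm decreases by $Q(\Delta u^{t+d}-\Delta u^t)+2S(t,t+d)$ at step $t$. Sum over $t\ge i$ and use $\|u^{i+d}-u^i\|\le\min\{2\sqrt{E_i},d\sqrt{R_i}\}$.

By (8) and (10), $\langle g^t,p^t\rangle\ge0$ and $\langle g^{t+d}-g^t,p^{t+d}-p^t\rangle\ge0$. Together with (7), this gives (c). Part (d) follows from (a), (b) and $Q\ge c_\alpha\|\cdot\|^2$. □

*Remark 1* For $\alpha<2$, the same calculation for the difference of two runs shows that $u^t\mapsto u^{t+1}$, $t\ge1$, is averaged with constant $1/(1+c_\alpha)=\max\{1,\alpha\}/2$. This is how the results of [11,13] apply to (2). Our proofs do not use those results.

If $D=0$, then $u^t=0$ for all $t\ge1$ and every bound below is trivial. All our relations are homogeneous, so we normalize $D=1$ in the proofs of Sects. 3 and 4.

## 3 A sharp worst-case $\mathcal O(1/k)$ convergence rate in a nonergodic sense

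In this section $\alpha\in(0,2)$ and $\sigma\ge0$ are fixed. The letter $C$ denotes constants that depend only on $\alpha$ and $\sigma$. We first show that points and subgradients taken at different times are nearly orthogonal.

**Lemma 3** *Let $h,h'$ be filters of degree at most $d$, and let $i\ge1$. Each of the sums*
$$\sum_{t\ge i}\big|\langle(hV)^t,(h'U)^t\rangle\big|,\qquad\sum_{t\ge i}\big|\langle(hg)^t,(h'p)^t\rangle\big|$$
*is at most $8|h||h'|E_i$. If $\sum_jh_j=\sum_jh'_j=0$, each is also at most $\frac12d^2|h||h'|R_i$.*

*Proof* Let $(\lambda_s)$ and $(\mu_{s'})$ be finitely supported on $\{*,1,2,\dots\}$, each with sum zero. In the double sum of (8) with these weights, every term that depends on only one index cancels. Hence
$$\Big\langle\sum_s\lambda_sV_j^s,\sum_{s'}\mu_{s'}U_j^{s'}\Big\rangle=-\sum_{s,s'}\lambda_s\mu_{s'}\beta_j(s,s').$$
By (9), both the pairing for $j=2$ and the sum of the pairings for $j=1,2$ have absolute value at most $\sum_{s,s'}|\lambda_s||\mu_{s'}|S(s,s')$.

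Take $\lambda_{t+l}=h_l$ and $\lambda_*=-\sum_lh_l$, and define $\mu$ from $h'$ in the same way. The $\ell^1$ norms of $\lambda$ and $\mu$ are at most $2|h|$ and $2|h'|$. Now sum over $t\ge i$. By Lemma 2(a) and (b), each of $\sum_tS(t+l,*)$ and $\sum_tS(t+l,t+l')$ is at most $2E_i$. This gives the first bound.

If both filters have sum zero, the index $*$ does not occur, and $\sum_tS(t+l,t+l')\le d^2R_i/2$ gives the second bound. □

The next lemma is the key step. It replaces the constant in $Q\ge c_\alpha\|\cdot\|^2$ by $1/\kappa$, up to errors that are small for slowly varying sequences. For a finite index set $T$, write $\|v\|_T^2=\sum_{t\in T}\|v^t\|^2$.

**Lemma 4** *Apply any one filter to all the vector sequences, and keep their names. For $T=\{i,\dots,j-1\}$, let $N=\|\Delta u\|_T^2$, $N'=\|\Delta^2u\|_T^2$, and*
$$J=|\langle g^i,r^i\rangle|+|\langle g^j,r^j\rangle|+\sum_{t\in T}\Big(|\langle V^t,\Delta U^t\rangle|+|\langle\Delta g^t,\Delta p^t\rangle|\Big).$$
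*Then, with $C$ independent of the filter and of $T$,*
$$\sum_{t\in T}Q(\Delta u^t)\ge\frac N\kappa-C\eta,\qquad\eta:=J+N'+\sqrt{NN'}.$$

*Proof* Put $Z=\alpha\|r\|_T^2$, $\Xi=\|\Delta\xi\|_T^2$ and $P=\|\Delta p\|_T^2/\alpha$. Then
$$N=Z+\Xi,\qquad N'=\alpha\|\Delta r\|_T^2+\|\Delta^2\xi\|_T^2,\qquad\sum_{t\in T}Q(\Delta u^t)=\tfrac{2-\alpha}\alpha Z+\Xi.$$
Squaring $\Delta p+\Delta g=-\alpha r$ gives $\|\Delta p\|_T^2\le\alpha N+2J$. Hence $\|\Delta p\|_T\|\Delta r\|_T\le C\eta$. The same relation gives
$$\alpha\langle\Delta p^t,r^t\rangle=-\|\Delta p^t\|^2-\langle\Delta g^t,\Delta p^t\rangle.\tag{14}$$
Sum (12) over $T$, using (14) and $\Delta\xi^{t+1}=\Delta\xi^t+\Delta^2\xi^t$. By the Cauchy–Schwarz inequality, the terms that contain $\Delta r$ or $\Delta^2\xi$ contribute at most $C\eta$ in absolute value. Therefore
$$|Z-\Xi-2P|\le C\eta.\tag{15}$$
Next, $\Delta a^{t+1}=\Delta r^t-\Delta p^t$ and (4) give $\sigma\|\Delta p^t-\Delta r^t\|^2\le\|\Delta\xi^t+\Delta^2\xi^t\|^2$. Expanding and summing, we obtain
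$$\Xi\ge\alpha\sigma P-C\eta.\tag{16}$$
We eliminate $Z$ by (15), and then apply (16), which is allowed because $\kappa\ge\alpha$:
$$\begin{aligned}
\sum_{t\in T}Q(\Delta u^t)-\frac N\kappa&\ge2\Big(\frac1\alpha-\frac1\kappa\Big)\Xi+2\Big(\frac{2-\alpha}\alpha-\frac1\kappa\Big)P-C\eta\\
&\ge2\Big(\frac{2-\alpha+\alpha\sigma}\alpha-\frac{1+\alpha\sigma}\kappa\Big)P-C\eta.
\end{aligned}$$
The last coefficient of $P$ is nonnegative by the definition of $\kappa$. □

We apply Lemma 4 twice: to a smoothed copy of the iterates, and to the differences of that copy.

**Lemma 5** *Let $D=1$. For all integers $i\ge\ell\ge16$,*
$$E_i-E_{i+\ell}\ge\frac{\ell R_{i+\ell}}\kappa-C\ell^{-1/4},\tag{17}$$
$$E_i\Big(\frac{\ell R_i}\kappa-\frac{\ell R_{i+\ell}}\kappa\Big)\ge\Big(\frac{\ell R_{i+\ell}}\kappa\Big)^2-C\ell^{-1/4}.\tag{18}$$

*Proof* Let $m=\lceil\ell^{1/4}\rceil$ and $T=\{i,\dots,i+\ell-2m-1\}$. With $\mathsf S$ the forward shift, let
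$$h=m^{-2}(1+\mathsf S+\dots+\mathsf S^{m-1})^2.$$
This filter has nonnegative coefficients with sum one. The filters $h$, $\Delta h$ and $\Delta^2h=m^{-2}(\mathsf S^m-1)^2$ have degree at most $2m$, with $|\Delta h|=2/m$ and $|\Delta^2h|=4/m^2$. Put $v=hu$ and $N_j=\|\Delta^jv\|_T^2$. Lemma 2(d) gives
$$R_i\le C/\ell,\qquad N_1\le C,\qquad N_2\le C\min\{m^{-2},R_i\},\qquad N_3\le CR_i/m^2.$$

*Step 1: Lemma 4 with the filter $h$.* Here $(N,N')=(N_1,N_2)$. By the first bound of Lemma 3, the sum in $J$ is at most $16/m+32/m^2$. For $t\ge i$ we have $\|(hg)^t\|\le\sqrt\alpha$ and $\|(hr)^t\|=\|(\Delta hz)^t\|/\alpha\le2/(m\sqrt\alpha)$. Thus $\eta\le C/m$. By the convexity of $Q$ and Lemma 2(a),
$$E_i-E_{i+\ell}\ge\sum_{t=i}^{i+\ell-1}Q(\Delta u^t)\ge\sum_{t\in T}Q(\Delta v^t)\ge\frac{N_1}\kappa-\frac Cm.\tag{19}$$

*Step 2: Lemma 4 with the filter $\Delta h$.* Here $(N,N')=(N_2,N_3)$. By the second bound of Lemma 3, the sum in $J$ is at most $(16/m+32/m^2)R_i$. For $t\ge i$ we have $\|(h\Delta g)^t\|\le\sqrt{\alpha R_i}$ and $\|(\Delta hr)^t\|\le(2/m)\sqrt{R_i/\alpha}$. Thus $\eta\le CR_i/m$. By the convexity of $Q$ and Lemma 2(b),
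$$R_i-R_{i+\ell}\ge\sum_{t=i}^{i+\ell-1}Q(\Delta^2u^t)\ge\sum_{t\in T}Q(\Delta^2v^t)\ge\frac{N_2}\kappa-\frac{CR_i}m.\tag{20}$$

*Step 3: a lower bound for $N_1$.* Since $\Delta v^t-\Delta u^t=\sum_jh_j\sum_{l=0}^{j-1}\Delta^2u^{t+l}$, Lemma 2(d) gives
$$\|\Delta v-\Delta u\|_T\le2m\sqrt{R_i/c_\alpha}\le C\ell^{-1/4}.$$
Also $(\ell-2m)R_{i+\ell}\le\|\Delta u\|_T^2\le C$ and $mR_{i+\ell}\le C\ell^{-3/4}$. Hence
$$N_1\ge\ell R_{i+\ell}-C\ell^{-1/4}.\tag{21}$$
Together with (19), this proves (17).

*Step 4: a lower bound for $N_2$.* Sum the identity $\Delta\langle v,\Delta v\rangle^t=\|\Delta v^t\|^2+\langle v^{t+1},\Delta^2v^t\rangle$ over $T$. For $t\ge i$ we have $\|v^t\|\le\sqrt{E_i}\le1$ and $\|\Delta v^t\|\le2/m$. It follows that $N_1\le4/m+\sqrt{\ell E_iN_2}$. By (21) and $\ell R_{i+\ell}\le C$,
$$\ell E_iN_2\ge(\ell R_{i+\ell})^2-C\ell^{-1/4}.$$
Multiplying (20) by $\ell E_i/\kappa$ and using $\ell E_iR_i\le C$ now gives (18). □

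The factor $1/e$ comes from a scalar inequality.

**Lemma 6** *Let $n\ge4$. Suppose $s_1,\dots,s_n\in[0,1]$ and $q_1,\dots,q_n>0$ satisfy*
$$s_j-s_{j+1}\ge q_{j+1},\qquad s_j(q_j-q_{j+1})\ge q_{j+1}^2\qquad(1\le j<n).$$
*Then $q_n\le1/(e(n-3))$.*

*Proof* For $j<n$ put $\lambda_j=q_{j+1}/s_j\in(0,1]$. Then $s_{j+1}\le(1-\lambda_j)s_j\le s_j/(1+\lambda_j)$ and $q_j\ge(1+\lambda_j)q_{j+1}$. Consequently,
$$\lambda_j=\frac{q_{j+1}}{s_j}\ge q_n\prod_{1\le l<n,\ l\ne j}(1+\lambda_l).$$
Choosing $j$ to minimize $\lambda_j$ gives
$$q_n\le\max_{\lambda>0}\frac\lambda{(1+\lambda)^{n-2}}=\frac1{n-3}\Big(1+\frac1{n-3}\Big)^{-(n-2)}\le\frac1{e(n-3)}.\qquad\square$$

**Theorem 1** *Let $\alpha\in(0,2)$ and $\sigma\ge0$. There is a constant $C=C(\alpha,\sigma)$ such that every sequence generated by (2), with $G\succ0$ satisfying (4), obeys*
$$\|w^k-w^{k+1}\|_H^2\le\big(1+Ck^{-1/13}\big)\frac{\kappa(\alpha,\sigma)}{ek}\,\|w^0-w^*\|_H^2\qquad\text{for all }k\ge1,\ w^*\in\Omega^*.$$

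*Proof* By Lemma 2(c) it suffices to bound $R_k$. By Lemma 2(d), we may assume that $k$ exceeds any threshold depending only on $\alpha$ and $\sigma$. Put
$$n=\lfloor k^{1/13}\rfloor,\qquad\ell=\lfloor k/n\rfloor,\qquad s_j=E_{j\ell},\qquad q_j=\ell R_{j\ell}/\kappa.$$
By Lemma 5, these numbers satisfy the two inequalities of Lemma 6 up to an additive error $\varepsilon=C\ell^{-1/4}$. Let $\varepsilon'=9n^2\varepsilon$. Then $\varepsilon'\le Ck^{-1/13}<1$.

If $q_n>1/(3n)$, then $q_j>1/(3n)$ for all $j\le n$, so $\varepsilon\le\varepsilon'\min\{q_{j+1},q_{j+1}^2\}$ for $j<n$. The numbers $s_j$ and $(1-\varepsilon')q_j$ therefore satisfy the hypotheses of Lemma 6 exactly, and
$$q_n\le\frac1{(1-\varepsilon')\,e\,(n-3)}.$$
This inequality also holds if $q_n\le1/(3n)$. Finally, $R_k\le R_{n\ell}=\kappa q_n/\ell$ and $(n-3)\ell\ge k(1-Ck^{-1/13})$, which proves the theorem. □

We have not optimized the exponent $1/13$.

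## 4 Worst-case convergence rates uniform in the relaxation factor

The constant $C$ in Theorem 1 depends on $\alpha$. We now prove fully explicit bounds, starting with under-relaxation.

**Theorem 2** *Let $\alpha\in(0,1]$ and $G\succ0$. Then, for all $k\ge1$ and $w^*\in\Omega^*$,*
$$\|w^k-w^{k+1}\|_H^2\le\Big(\frac{2\alpha}k+\frac4{k^2}\Big)\|w^0-w^*\|_H^2.$$

*Proof* Let $t\ge1$. By (8), (10) and (6),
$$\begin{aligned}
\Delta\phi^t\le\langle V^{t+1},\Delta U^t\rangle
&=\langle g^{t+1},\Delta r^t\rangle-\langle r^{t+1},\Delta r^t-\Delta p^t\rangle-\|\Delta\xi^{t+1}\|^2\\
&=\Delta\big(\langle g,r\rangle-\tfrac12\|r\|^2\big)^t+\alpha\|r^t\|^2-\|\Delta\xi^{t+1}\|^2\\
&\quad+\Big[2\langle\Delta p^t,r^t\rangle+\langle\Delta p^t,\Delta r^t\rangle-\tfrac12\|\Delta r^t\|^2\Big].
\end{aligned}$$
By (14) and $\langle\Delta g^t,\Delta p^t\rangle\ge0$, the bracket is at most $(\frac12-\frac2\alpha)\|\Delta p^t\|^2\le0$. With $\psi^t=\phi^t-\langle g^t,r^t\rangle+\frac12\|r^t\|^2$, we obtain
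$$\|\Delta\xi^{t+1}\|^2-\alpha\|r^t\|^2\le\psi^t-\psi^{t+1}.$$
Lemma 2 shows that $\psi^t\to0$. Summing over $t\ge i$, and using $\phi^i\le\langle V^i,U^i\rangle$ with (13), gives
$$\sum_{t\ge i}\big(\|\Delta\xi^t\|^2-\alpha\|r^t\|^2\big)\le\psi^i+\|\Delta\xi^i\|^2\le\langle p^i,r^i\rangle-\langle\Delta\xi^i,\xi^i\rangle\le\sqrt{E_iR_i}.$$
Since $R_t=\alpha Q(\Delta u^t)+(1-\alpha)(\|\Delta\xi^t\|^2-\alpha\|r^t\|^2)$, it follows that
$$\Theta_i:=\sum_{t\ge i}R_t-\alpha\le\sqrt{R_i}=\sqrt{\Theta_i-\Theta_{i+1}}.$$
We have $\Theta_1\le\sqrt{R_1}\le1$. If $\Theta_{i+1}>0$, then $\Theta_i>0$ and $\Theta_{i+1}\le\Theta_i(1-\Theta_i)\le\Theta_i/(1+\Theta_i)$. By induction, $\Theta_i\le1/i$. For $i=\lceil k/2\rceil$, the monotonicity of $R_t$ gives $(k/2)R_k\le\alpha+\Theta_i\le\alpha+2/k$. Lemma 2(c) completes the proof. □

For over-relaxation, we first study the two-step residual
$$M_t=\tfrac14\|u^{t+2}-u^t\|^2 .$$
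It is insensitive to the alternating component that causes the blow-up in (3).

**Lemma 7** *Let $\alpha\in[1,2]$, let (4) hold with $\sigma>0$, and put $K=9+4/(\alpha\sigma)$. Then $\sum_{t\ge1}M_t\le KD$, and hence $M_k\le KD/k$ for $k\ge1$.*

*Proof* Let $\bar r^t=(r^t+r^{t+1})/2$, so that $M_t=\alpha\|\bar r^t\|^2+\frac14\|\Delta\xi^t+\Delta\xi^{t+1}\|^2$. Substituting $\Delta p^t=\Delta r^t-\Delta a^{t+1}$ in (12) gives
$$\begin{aligned}\langle V^t,\Delta U^t\rangle={}&\Delta\big(\langle g,r\rangle+\tfrac12\|r\|^2\big)^t+\alpha\|\bar r^t\|^2+\tfrac{2-\alpha}4\|\Delta r^t\|^2\\&-2\langle\Delta a^{t+1},\bar r^t\rangle-\langle\Delta\xi^t,\Delta\xi^{t+1}\rangle.\end{aligned}$$
For $t\ge1$ the left side is at most $\Delta\phi^t$, by (8). By (4),
$$2\langle\Delta a^{t+1},\bar r^t\rangle\le\frac\alpha2\|\bar r^t\|^2+\frac2{\alpha\sigma}\|\Delta\xi^{t+1}\|^2.$$
With $\Psi^t=\phi^t-\langle g^t,r^t\rangle-\frac12\|r^t\|^2$, we conclude that
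$$M_t\le2\Delta\Psi^t+\frac4{\alpha\sigma}\|\Delta\xi^{t+1}\|^2+\frac32\big(\|\Delta\xi^t\|^2+\|\Delta\xi^{t+1}\|^2\big).\tag{22}$$

Let $E_\infty=\lim E_t$. Lemma 2(a) gives $\sum_{t\ge1}\|\Delta\xi^t\|^2\le1-E_\infty$ and $\phi^t\to0$. Since $\Psi^t\le\phi^t+\frac12\|g^t\|^2\le\phi^t+E_t$, we have $\limsup\Psi^t\le E_\infty$.

To bound $\Psi^1$ from below, use (13) and $\langle V^1,U^1\rangle\ge0$:
$$\|r^1\|^2\le\langle z^1,r^1\rangle+\langle\xi^1-\xi^2,\xi^2\rangle\le\tfrac12\|z^1\|^2+\tfrac12\|r^1\|^2+\tfrac14\|\xi^1\|^2 .$$
Thus $\|r^1\|^2\le\alpha E_1\le2$. Also $\|g^1\|^2\le2$ and $\phi^1\ge0$, so $-\Psi^1\le3$. Summing (22) yields
$$\sum_{t\ge1}M_t\le2E_\infty+6+\Big(3+\frac4{\alpha\sigma}\Big)(1-E_\infty)\le K.$$
The sequence $M_t$ is nonincreasing by Lemma 2(b), so $M_k\le K/k$. □

**Theorem 3** *Let $\alpha\in[1,2]$, let $G\succ0$ satisfy (4) with $\sigma>0$, and put $K=9+4/(\alpha\sigma)$. For all $1\le j\le k$ and $w^*\in\Omega^*$,*
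$$\tfrac14\|w^k-w^{k+2}\|_H^2\le\frac Kk\,\|w^0-w^*\|_H^2,\tag{23}$$
$$\|w^k-w^{k+1}\|_H^2\le\Big(4(\alpha-1)^{2(k-j)}+\frac Kj\Big)\|w^0-w^*\|_H^2,\tag{24}$$
*with the convention $0^0=1$. In particular, $W_k(\alpha,\sigma)\le4(\alpha-1)^{k-1}+2K/k$.*

*Proof* Lemmas 7 and 2(c) give (23). By Lemma 2(b) and the parallelogram law, for $t\ge1$,
$$R_t-R_{t+1}\ge\tfrac{2-\alpha}\alpha\|\Delta^2u^t\|^2=\tfrac{2-\alpha}\alpha\,(2R_t+2R_{t+1}-4M_t).$$
Rearranging gives $R_{t+1}-M_t\le\frac{3\alpha-4}{4-\alpha}(R_t-M_t)$. Now $M_t\le(R_t+R_{t+1})/2\le R_t$, and
$$\frac{3\alpha-4}{4-\alpha}=(\alpha-1)^2-\frac{(2-\alpha)^3}{4-\alpha}\le\theta:=(\alpha-1)^2.$$
Hence, for $t\ge j$,
$$R_{t+1}\le\theta R_t+(1-\theta)M_t\le\theta R_t+(1-\theta)M_j.$$
Iterating gives $R_k\le\theta^{k-j}R_j+M_j$. Since $R_j\le4E_j\le4$ and $M_j\le K/j$, (24) follows. The last assertion is the case $j=\lceil k/2\rceil$. □

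*Remark 2* Let $\alpha\in[1,2)$ and $\varepsilon\in(0,1)$. Since $\alpha-1\le e^{-(2-\alpha)}$, (24) gives $\|w^k-w^{k+1}\|_H^2\le\varepsilon D$ as soon as
$$k\ge\Big\lceil\frac{2K}\varepsilon\Big\rceil+\Big\lceil\frac{\log(8/\varepsilon)}{2(2-\alpha)}\Big\rceil.$$
The bound (3) requires about $\alpha/((2-\alpha)\varepsilon)$ iterations for the same guarantee.

*Remark 3* The two-step residual controls the usual error measures. Under the assumptions of Theorem 3, let $k\ge1$, $\bar x=(x^{k+1}+x^{k+2})/2$ and $\bar y=(y^k+y^{k+1})/2$. Then
$$\|A\bar x+B\bar y-b\|=\frac{\|\bar r^k\|}{\sqrt\rho}\le\sqrt{\frac{KD}{\alpha\rho k}}.$$
By convexity and Lemma 2(a), the nonnegative quantity
$$f_1(\bar x)+f_2(\bar y)-f_1(x^*)-f_2(y^*)-\langle\gamma^*,A\bar x+B\bar y-b\rangle$$
is at most $(\phi^k+\phi^{k+1})/2\le(E_k-E_{k+2})/4\le\sqrt{DM_k}\le D\sqrt{K/k}$. Both estimates include the case $\alpha=2$.

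## 5 Worst-case examples

Two lines meeting at a small angle form the classical slow example for the Douglas–Rachford method; see [1,5]. We add a proximal term to this example.

**Theorem 4** *Let $\alpha\in(0,2)$ and $\sigma\ge0$. Then*
$$\lim_{k\to\infty}kW_k(\alpha,\sigma)=\frac{\kappa(\alpha,\sigma)}e.$$
*Moreover, $W_k(\alpha,\sigma)\ge\max\{\alpha^2(\alpha-1)^{2k},\,(k+1)^{-2}\}$ for every $k\ge1$.*

*Proof* Theorem 1 gives the upper limit. For the lower limit, fix $s>\sigma$, let $\delta\in(0,1)$, and put $\chi=\sqrt{1-\delta^2}$. Take
$$f_1=f_2=0,\quad\mathcal X=\mathcal Y=\mathbb R,\quad A=\binom\chi\delta,\quad B=\binom10,\quad b=0,\quad\rho=1,\quad G=s.$$
Then (4) holds and $w^*=0$ is a saddle point. If $\gamma^0=(0,\hat\gamma^0)^T$, then $\gamma^t=(0,\hat\gamma^t)^T$ for all $t$, and (2) becomes
$$\begin{aligned}(1+s)x^{t+1}&=sx^t-\chi y^t+\delta\hat\gamma^t,\\ y^{t+1}&=(1-\alpha)y^t-\alpha\chi x^{t+1},\\ \hat\gamma^{t+1}&=\hat\gamma^t-\alpha\delta x^{t+1}.\end{aligned}$$
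Let $\mu=1+\nu$ with $\nu\in\mathbb C\setminus\{0,-\alpha\}$. The sequence
$$(x^t,y^t,\hat\gamma^t)=\mu^t\Big(1,\ -\frac{\alpha\chi\mu}{\nu+\alpha},\ -\frac{\alpha\delta\mu}\nu\Big)$$
satisfies the last two equations. It satisfies the first exactly when
$$(1+\nu)(\nu^2+2\alpha\delta^2\nu+\alpha^2\delta^2)+s\nu^2(\nu+\alpha)=0.$$
With $\nu=\delta\zeta$, this equation reads
$$(1+\alpha s)\zeta^2+\alpha^2+\delta\zeta\big[(1+s)\zeta^2+\alpha(2+\alpha)\big]+2\alpha\delta^2\zeta^2=0.$$
At $\delta=0$ it has the simple root $\mathrm i\omega$, where $\omega=\alpha/\sqrt{1+\alpha s}$. The implicit function theorem gives a root
$$\zeta=\mathrm i\omega+\frac{\omega^2}2\Big(\frac{1+s}{1+\alpha s}-\frac{2+\alpha}\alpha\Big)\delta+\mathcal O(\delta^2).$$
Therefore
$$|\nu|^2=\omega^2\delta^2+\mathcal O(\delta^3),\qquad|\mu|^2=1-\frac{\omega^2\delta^2}{\kappa_s}+\mathcal O(\delta^3),\qquad\kappa_s:=\frac{\alpha(1+\alpha s)}{2-\alpha+\alpha s}.$$

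The real and imaginary parts of this complex sequence are two runs of (2). The sum of their values of $\|w^k-w^{k+1}\|_H^2$ equals $|\nu|^2|\mu|^{2k}$ times the sum of their values of $\|w^0\|_H^2$, and the latter sum is positive. Hence $W_k\ge|\nu|^2|\mu|^{2k}$. Choosing $\omega^2\delta^2=\kappa_s/k$ gives $\liminf kW_k\ge\kappa_s/e$. Now $\kappa_s\to\kappa(\alpha,\sigma)$ as $s\downarrow\sigma$ if $\alpha\ge1$, and as $s\to\infty$ if $\alpha<1$. This proves the limit.

For the last assertion, take scalar variables with $\mathcal X=\mathcal Y=\mathbb R$, $A=0$, $B=G=\rho=1$, $b=0$, $f_2=0$ and $w^*=0$.

- If $f_1=0$ and $w^0=(0,1,0)$, then $w^t=(1-\alpha)^tw^0$. The ratio defining $W_k$ is $\alpha^2(\alpha-1)^{2k}$.
- If $f_1(x)=|x|/(k+1)$ and $w^0=(1,0,0)$, then $x^t=1-t/(k+1)$ for $t\le k+1$. The ratio is $(k+1)^{-2}$. □

*Remark 4* The term of order $k^{-2}$ in Theorem 2 is thus unavoidable as $\alpha\to0$. A geometric term in Theorem 3 is unavoidable as $\alpha\to2$; a similar competition between a geometric and a sublinear term occurs for long-step gradient descent [6]. The first example also works at $\alpha=2$. Since $|\mu^2-1|^2/4\sim|\nu|^2$, it shows that for $\alpha=2$ the constant $K=9+2/\sigma$ in (23) cannot be replaced by anything smaller than $(2+1/\sigma)/e$.

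Table 1 compares the leading constants for $G=\tau I-\rho A^TA$ with $\tau=2\rho\|A\|^2$, that is, for $\sigma=1$.

**Table 1** Coefficient of $1/k$ as $k\to\infty$, for $\sigma=1$

| $\alpha$ | 0.5 | 1 | 1.5 | 1.9 | 1.98 |
|---|---|---|---|---|---|
| $1/c_\alpha$, from [8] | 1 | 1 | 3 | 19 | 99 |
| $1/(ec_\alpha)$, via [11,13] | 0.368 | 0.368 | 1.104 | 6.990 | 36.42 |
| $\kappa/e$, sharp | 0.184 | 0.368 | 0.690 | 1.014 | 1.085 |

## 6 Conclusion

We have determined the leading constant in the nonergodic rate of the L-GADMM for every fixed $\alpha\in(0,2)$ and every $\sigma\ge0$ in (4). When $\sigma>0$ and $\alpha\ne1$, it is strictly below the constant given by the theory of averaged maps. For fixed $\sigma>0$, strong over-relaxation costs only a geometrically decaying term and a bounded factor in the sublinear term. The exact value of $W_k(\alpha,\sigma)$ for finite $k$ is not determined here.
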